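# On Threshold-in-Threshold Scheduling with Two Communication Channels: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper revisits a remote estimation problem in which a sensor may stay silent, use a cheap noisy channel, or use a costly perfect channel. The source has a symmetric unimodal density, and each noisy transmission is coded by piecewise affine maps and accompanied by the sign of the source. For this setting, Gao, Akyol, and Başar showed that threshold-in-threshold scheduling is optimal among symmetric policies. We give a short, self-contained proof of their theorem. A single change of variable replaces both their conditional variance inequality and their case analysis, and no differentiation is needed. The proof also shows that the optimum is attained, and that symmetry of the policy can be weakened to the requirement that the source have mean zero given silence.

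## I. INTRODUCTION

A wireless sensor with limited energy cannot report every measurement at full precision. It has to decide which measurements are worth sending and, if several channels are available, which ones deserve the better channel. The receiver learns something from the decision itself, so the scheduler and the estimator must be designed together. Structural results are valuable here because they reduce a search over functions to the choice of a few numbers.

In [1], Imer and Başar determined optimal thresholds for a sensor with a limited number of noiseless transmissions. In [2], Lipsa and Martins charged a price per transmission and used majorization to prove that a threshold policy is optimal. Energy harvesting sensors were treated in [3], and an additive noise channel in [4]. In [5], [6], Gao, Akyol, and Başar gave the sensor both a noisy and a perfect channel, together with a side channel for the sign of the source. Their main result [6, Theorem 2] concerns a symmetric unimodal source and piecewise affine coding. It states that, among symmetric policies, nothing is lost by staying silent at small magnitudes, using the noisy channel at intermediate ones, and using the perfect channel at large ones. A different two-channel model, with packet drops and delay, was recently studied in [7].

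The only proof of this theorem known to us is the one in [5], [6]. It freezes the conditional mean of the positive noisy transmission region, picks the best decision at each source value, and distinguishes three cases. In the difficult case, a stretch of perfect transmissions separates the silent region from the noisy region. The noisy region is then moved toward the origin *with its probability held fixed*. This changes its length and its conditional distribution, so an inequality between conditional variances is required. That inequality is asserted in [5]. It is proved in [6, Proposition 1] by differentiating a truncated variance with respect to both endpoints, along an implicitly defined curve.

In this paper, we hold the *length* fixed instead. Relative to the perfect channel, the noisy channel saves an amount whose graph is a parabolic cap of fixed shape. As long as this cap stays clear of the silent region, sliding it toward the origin can only increase the expected saving, because the density is at least as large there. The difficult case therefore never has to be considered, and no variances are compared.

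Several ingredients are borrowed. The pointwise costs, the comparison of silence with noisy transmission, and the idea of moving inward come from [5], [6]. Optimizing alternately over regions and their centers goes back to Lloyd [8]. Minimizing an expected pointwise minimum over the centers is also familiar in remote estimation; see, e.g., [9]. That a shift toward the mode increases an integral is classical (cf. [10]). Our contribution is to apply this shift to the saving. No result of these papers is invoked in the proofs.

Section II sets up the problem. Section III proves the theorem and draws two consequences, and Section IV concludes.

## II. PROBLEM FORMULATION

### A. System Model

We work with the single-stage "modified problem" of [6, Section III-B], which is the setting of [6, Theorem 2]. A sensor observes a real random variable $X$ with density $p$ and makes a decision $U=f(X)\in\{0,1,2\}$. The measurable map $f$ is the *scheduling policy*.

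- If $U=0$, nothing is sent.
- If $U=1$, an encoder sends a signal $Y$ subject to $\mathbb E[Y^2\mid U=1]\le P_T$, where $P_T>0$. The decoder receives $Y+V$, where the noise $V$ has a density and is independent of $X$. It also receives $S=\operatorname{sgn}X$ over a noiseless side channel.
- If $U=2$, the decoder receives $X$.

In each case the decoder knows $U$ and produces an estimate $\hat X$.

**Assumption 1.** *The density $p$ is even, and it is nonincreasing on $(0,\infty)$.*

This is the symmetry and unimodality hypothesis of [6]. The inequality displayed in Assumption 1 there is reversed by a misprint.

**Assumption 2.** *The noise satisfies $\mathbb E[V]=0$ and $\sigma_V^2:=\mathbb E[V^2]<\infty$.*

Throughout, we write

$$
\gamma:=\frac{P_T}{\sigma_V^2},\qquad \theta:=\frac1{\gamma+1}\in(0,1),\qquad Z:=|X|.
$$

### B. Communication Constraint

Decision $u$ carries a price $c(u)$, where $c(0)=0$, $c(1)=c_1$, $c(2)=c_2$, and $0<c_1<c_2$. This is the *soft constraint* of [6].

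### C. Decision Strategies

We consider policies with $\mathbb E[X^2\mathbf 1_{\{U\ne2\}}]<\infty$, since otherwise the distortion is infinite or the coding below is undefined. Put

$$
\mu_0:=\mathbb E[X\mid U=0],\qquad \mu_S:=\mathbb E[X\mid U=1,S],\qquad v_S:=\operatorname{Var}(X\mid U=1,S).
$$

A mean conditioned on a null event is set to zero.

**Assumption 3.** *The estimate is $\hat X=\mu_0$ if $U=0$, and $\hat X=X$ if $U=2$. If $U=1$, the coding is piecewise affine, with gain $\alpha_S=\sqrt{P_T/v_S}$:*

$$
Y=S\alpha_S(X-\mu_S),\qquad \hat X=\mu_S+\frac{1-\theta}{\alpha_S}\,S\,(Y+V).
$$

The first two estimates are the mean-square optimal ones, and the coding rule is that of [6, Assumption 5].

**Assumption 4.** *The scheduling policy is symmetric: $f(-x)=f(x)$ for all $x$.*

### D. Optimization Problem

Under Assumption 3, the scheduling policy determines the encoder and the decoder. The problem is to choose $f$ so as to minimize

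$$
J(f):=\mathbb E\big[c(U)+(X-\hat X)^2\big].
$$

## III. OPTIMIZATION PROBLEM WITH SOFT CONSTRAINT

### A. Optimality of threshold-in-threshold scheduling

We begin by evaluating the cost, as is done in [6]. When $U=1$,

$$
X-\hat X=\theta(X-\mu_S)-\frac{1-\theta}{\alpha_S}\,SV .
$$

Since $V$ has mean zero and is independent of $X$, the mean squared error given $U=1$ and $S$ equals $\theta^2v_S+(1-\theta)^2v_S/\gamma=\theta v_S$. Hence

$$
J(f)=\mathbb E\Big[(X-\mu_0)^2\mathbf 1_{\{U=0\}}+\big(c_1+\theta(X-\mu_S)^2\big)\mathbf 1_{\{U=1\}}+c_2\mathbf 1_{\{U=2\}}\Big]. \tag{1}
$$

For $z,b\ge0$, define the pointwise costs

$$
\ell_b(z,0):=z^2,\qquad \ell_b(z,1):=c_1+\theta(z-b)^2,\qquad \ell_b(z,2):=c_2 .
$$

If $f$ is symmetric, then $\mu_0=0$ and $\mu_S=Sm$, where $m=\mathbb E[Z\mid U=1]$. Thus (1) reads $J(f)=\mathbb E[\ell_m(Z,U)]$. Because the mean minimizes the mean squared deviation,

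$$
J(f)=\min_{b\ge0}\ \mathbb E\big[\ell_b(Z,f(X))\big]\qquad\text{for every symmetric } f. \tag{2}
$$

The following is [6, Theorem 2], with attainment of the optimum made explicit.

**Theorem 1.** *Let Assumptions 1–3 hold. There are thresholds $0<\beta_1\le\beta_2<\infty$ such that the threshold-in-threshold policy*

$$
f^*(x)=\begin{cases}0,& |x|\le\beta_1,\\ 1,& \beta_1<|x|\le\beta_2,\\ 2,& |x|>\beta_2\end{cases} \tag{3}
$$

*minimizes $J$ among all policies satisfying Assumption 4.*

The proof works with a function of one variable,

$$
F(b):=\mathbb E\Big[\min_{u\in\{0,1,2\}}\ell_b(Z,u)\Big],\qquad b\ge0 .
$$

Set $r_0:=\sqrt{c_2}$ and $r_1:=\sqrt{(c_2-c_1)/\theta}$. The savings of decisions $0$ and $1$ over decision $2$ are

$$
c_2-\ell_b(z,0)=r_0^2-z^2,\qquad c_2-\ell_b(z,1)=\theta\big(r_1^2-(z-b)^2\big). \tag{4}
$$

For $z\ge0$, the first is nonnegative exactly when $z\in[0,r_0]$, and the second exactly when $z\in[b-r_1,b+r_1]$. The next proposition says that a gap between these two intervals is never useful.

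**Proposition 1.** *Under Assumption 1, $F$ attains its minimum over $[0,\infty)$ at some $a\le r_0+r_1$.*

**Proof.** For $b\ge r_0+r_1$, the two intervals lie in $[0,\infty)$ and share at most an endpoint. Since $Z$ has density $2p$, the substitution $z=b+y$ on the second interval gives

$$
F(b)=c_2-2\int_0^{r_0}(r_0^2-z^2)\,p(z)\,dz-2\theta\int_{-r_1}^{r_1}(r_1^2-y^2)\,p(b+y)\,dy. \tag{5}
$$

Only $p(b+y)$ depends on $b$, and it is nonincreasing in $b$. Hence $F(b)\ge F(r_0+r_1)$. By bounded convergence $F$ is continuous, so it has a minimizer over $[0,r_0+r_1]$, and this point minimizes it over $[0,\infty)$. $\square$

It remains to read off the best decision at each point when $b=a$.

**Proof of Theorem 1.** Take $a$ from Proposition 1 and put $\beta_2:=\max\{r_0,a+r_1\}$. Since $a-r_1\le r_0$, the points $z\ge0$ at which at least one saving in (4) is nonnegative form the single interval $[0,\beta_2]$. So the better of decisions $0$ and $1$ minimizes $\ell_a(z,\cdot)$ for $z\le\beta_2$, and decision $2$ minimizes it for $z>\beta_2$.

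The difference

$$
\ell_a(z,0)-\ell_a(z,1)=(1-\theta)z^2+2\theta az-(\theta a^2+c_1)
$$

is negative at $z=0$ and increases strictly to infinity on $[0,\infty)$. Let $\tau>0$ be its zero, and put $\beta_1:=\min\{\tau,\beta_2\}$. With these thresholds, the decision $f^*(x)$ in (3) minimizes $\ell_a(|x|,\cdot)$ for every $x$. Applying (2) to $f^*$ and to any symmetric $f$, we obtain

$$
J(f^*)\le\mathbb E\big[\ell_a(Z,f^*(X))\big]=F(a)=\min_{b\ge0}F(b)\le J(f). \tag{6}
$$

This proves the theorem. $\square$

**Remark 1.** *Consider a finite horizon with i.i.d. pairs $(X_t,V_t)$, and strategies whose policies at each time satisfy Assumptions 3 and 4 for every value of the past. Conditioning on the past shows that each stage costs at least $J(f^*)$. Using $f^*$ at every time is therefore optimal among these strategies.*

### B. Weak symmetry and the optimal thresholds

In [6, Remark 4], Assumption 4 is relaxed to two conditions: $\mu_0=0$, and $\mu_{+1}=-\mu_{-1}$ whenever the noisy channel is used for both signs. The second condition turns out to be unnecessary.

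**Corollary 1.** *Under Assumptions 1–3, the policy $f^*$ constructed above minimizes $J$ among all policies with $\mu_0=0$, symmetric or not.*

**Proof.** Let $b_\pm:=|\mu_{\pm1}|$. Splitting (1) according to the sign of $X$ gives

$$
\begin{aligned}
J(f)&=\int_0^\infty\big[\ell_{b_+}(z,f(z))+\ell_{b_-}(z,f(-z))\big]p(z)\,dz\\
&\ge\tfrac12F(b_+)+\tfrac12F(b_-)\ge F(a)\ge J(f^*).\qquad\square
\end{aligned}
$$

The threshold equations [6, (14)] also follow without differentiation.

**Corollary 2.** *Let Assumptions 1–3 hold, and let $p$ be positive everywhere. Then the thresholds constructed above satisfy $\beta_1<\beta_2$ and*

$$
\beta_1^2=c_1+\theta(\beta_1-a)^2,\qquad \beta_2=a+r_1,\qquad a=\mathbb E[Z\mid\beta_1<Z\le\beta_2]. \tag{7}
$$

**Proof.** The first two terms on the right of (5) add up to $\mathbb E[\min\{Z^2,c_2\}]$, and the last integral is positive. Hence

$$
\mathbb E\big[\ell_a(Z,f^*(X))\big]=F(a)\le F(r_0+r_1)<\mathbb E[\min\{Z^2,c_2\}],
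$$

so $f^*$ takes decision $1$ with positive probability. Thus $\beta_1=\tau<\beta_2$, which gives the first equation. Decision $1$ is optimal at $z=\beta_2$, so (4) yields $\beta_2\le a+r_1$. The definition of $\beta_2$ then gives the second equation. Finally, (6) with $f=f^*$ shows that $a$ attains the minimum in (2) for $f^*$. The only such point is the conditional mean. $\square$

For example, let $p(x)=\frac\lambda2e^{-\lambda|x|}$ and $\Delta:=\beta_2-\beta_1$. The conditional mean in (7) equals $\beta_2+1/\lambda-\Delta/(1-e^{-\lambda\Delta})$, so

$$
\frac{\Delta}{1-e^{-\lambda\Delta}}=\frac1\lambda+r_1,\qquad \beta_1=\sqrt{c_1+\theta(\Delta-r_1)^2}. \tag{8}
$$

These are the equations [6, (16)]. The left side of the first is the reciprocal of $\lambda\int_0^1e^{-\lambda\Delta t}\,dt$, so it increases strictly with $\Delta$. Hence (8) has only one solution, and by Corollary 2 this solution gives the thresholds of $f^*$.

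## IV. CONCLUSIONS

We have reproved the theorem of Gao, Akyol, and Başar that threshold-in-threshold scheduling is optimal among symmetric policies, for a symmetric unimodal source with a sign side channel and piecewise affine coding. Unimodality enters once, through the factor $p(b+y)$ in (5). The proof of the theorem requires neither continuity nor positivity of the density.

Our results do not cover policies with $\mu_0\ne0$ or general nonlinear coding, and we have not revisited the dynamic program by which [6] applies the theorem to hard constraints. Another question, raised in [6], is whether the same structure holds when both channels are noisy. Identity (5) relies on the constant pointwise cost of the perfect channel, so that problem would need a further argument.
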